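\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmpl}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\Xv}{\mathbf{X}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Adversarial Robustness of Location Estimators under $\ell_p$ Attacks with $p<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Bayraktar asked how far an attacker who sees all $N$ samples can move an estimator, subject to $N^{-1}\sum_n|\Delta x_n|^p\le\eps$. They treated $p\ge1$ and left $p<1$ open. We study this range for a scalar location parameter in a compact interval, with a known noise density $f$ of bounded variation. Our criterion is the root mean square of the attacker's effect at the worst parameter value. If $\eps\to0$ and $N\eps\to\infty$, however slowly, we prove that every consistent estimator can be moved by $(1-o(1))\eps/J_p$, where $J_p$ integrates a matching cost over the level sets of $f$. The constant is sharp. We also find the sharp constant for monotone estimators. For $0<p<1$ and densities with at most $k$ modes, we compute the largest ratio of the two constants, which grows like $2^{-p}k^{1-p}$. For $0<p<1$ we further determine the tradeoff with outlier robustness, except for attainability of its boundary. If the noise is symmetric and unimodal with a finite $p$th moment, the minimizer of $\sum_n|x_n-t|^{1+p}$ is asymptotically optimal, and it remains so for fixed $\eps$ when the parameter interval is long enough. If instead $N\eps\to0$ and $f$ has finite mean and Fisher information, the sample mean is asymptotically optimal.
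\end{abstract}

\section{Introduction}

Classical robust statistics protects an estimator against the replacement of a small fraction of the data \cite{Huber,Hampel}. Lai and Bayraktar \cite{LB} considered an attacker who may alter every sample, provided that $N^{-1}\sum_n|\Delta x_n|^p\le\eta^p$. Their adversarial influence function (AIF) is the rate at which this attacker can move the estimate as $\eta\downarrow0$. For $p\ge1$ they computed the AIF of $M$-estimators and showed that the sample mean minimizes it in the location model. For $p=2$ they also found the best tradeoff with outlier robustness among monotone $M$-estimators. They point out that the classical model corresponds to $p\to0$, but they leave $p<1$ open because the attacker's problem is then not convex. The range that joins the two theories is therefore missing. In this paper we find the limits of adversarial robustness in that range for scalar location models. We write $\eps=\eta^p$.

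We begin with a fixed sample. There the non-convexity is harmless, but the resulting AIF is at least $N^{1/p-1}$ for every differentiable equivariant estimator, so it has no finite population limit. This rate is the correct one when the total budget $N\eps$ tends to zero. In that regime we show that no consistent estimator improves on the mean, if the noise has finite mean and Fisher information.

Our main result concerns the population regime, in which $\eps\to0$ and $N\eps\to\infty$. For a known density $f$ of bounded variation, the least worst-case root mean square deviation of a consistent estimator is asymptotic to $\eps/J_p$. To compute $J_p$, one matches the left and right endpoints of each level set $\{f>t\}$ at cost $|z|^p$ and integrates over $t$. For unimodal $f$ this gives
\[
J_p=\int_0^\infty|\{f>t\}|^p\,dt .
\]
As $p\uparrow1$, the constant $1/J_p$ tends to the optimal AIF value $1$ of \cite{LB}. As $p\downarrow0$, it tends for smooth $f$ to $2/\int|f'|$, which is twice the least gross-error sensitivity \cite{Hampel}. The lower bound assumes no smoothness, equivariance or rate of convergence of the estimator.

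Three further results hold for $0<p<1$. First, the restriction to monotone estimators, which costs nothing in minimizing the AIF for $p\ge1$, can now cost an arbitrarily large factor. We find its exact worst value for densities with $k$ modes. Second, we determine the tradeoff with outlier robustness among all consistent estimators, up to its boundary. Third, for symmetric unimodal noise with a finite $p$th moment, the estimator that minimizes $\sum_n|x_n-t|^{1+p}$ is asymptotically optimal. It is also optimal for non-vanishing budgets if the parameter interval is long enough. Non-vanishing budgets are the subject of the closing question of \cite{LB}.

Several lines of work are close to ours. The multivariate extension \cite{BL} and the minimax theory of Chao and Dobriban \cite{CD} both require $p\ge1$. Garc\'ia Trillos, Jaffe and Sen \cite{GJS} and Jaffe et al.\ \cite{JYGS} prove Cram\'er--Rao bounds for an infinitesimal quadratic sensitivity, which corresponds to $p=2$. Blanchet et al.\ \cite{BLPZ} use concave costs on the defender's side, to rectify outliers. The closest lower bound is due to Iverson, Kamath, Mouzakis and Smith \cite{IKMS}, whose root mean square criterion we adopt. For $p=0$ and Gaussian data in dimension $d$, they prove a bound of order $\eps+\sqrt{\eps d/N}$ for estimators with rate-optimal mean squared error. For $d=1$ and in the population regime, our case $p=0$ gives the sharp constant $\sqrt{2\pi}$, needs only consistency, and extends to every density of bounded variation. We know of no earlier sharp bound for $0<p<1$.

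Some ingredients of our proofs are known. Summing coupling inequalities along the parameter interval is used in \cite{IKMS} when $N\eps\gtrsim\log N$. Our coupling extends Wilson's layered multishift coupler \cite{Wilson} by joining the components of each layer through an optimal matching. We add a bisection argument that keeps the sharp constant for every rate $N\eps\to\infty$. Non-crossing optimal matchings and their decomposition into layers come from the theory of concave transport on the line \cite{Aggarwal,McCann,DSS}. Least power estimators are old \cite{Forsythe}. Our result for fixed budgets is an analogue of Huber's minimax bias theorem for the median \cite{Huber}, and its lower bound is a two-point argument as in \cite{Huber,DL}.

Section~\ref{sec:model} states the problem and Section~\ref{sec:back} defines $J_p$. Sections~\ref{sec:fixed} and~\ref{sec:pop} treat the fixed sample and population cases. Section~\ref{sec:ext} covers symmetric unimodal noise, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

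\section{Model}\label{sec:model}

Under the parameter $\theta\in\Theta=[0,L]$, where $L>0$, the entries of $\Xv=(X_1,\dots,X_N)$ are i.i.d.\ with density $f(\cdot-\theta)$. Throughout, $f$ is a known density on $\R$ with finite total variation $V(f)$. It may have jumps, as the exponential density does. We write $F$ for its distribution function and $X$ for a variable with density $f$.

An estimator is a Borel map $T_N:\R^N\to\Theta$. Projecting a real-valued estimator onto $\Theta$ can only reduce the attacker's effect, so our lower bounds also apply to real-valued estimators. A sequence $(T_N)$ is \emph{consistent} if $T_N(\Xv)\to\theta$ in probability under each $\theta\in\Theta$. It is \emph{monotone} if each $T_N$ is nondecreasing in every coordinate. Monotone estimators include location $M$-estimators with a nondecreasing score, $L$-estimators with nonnegative weights, and the Hodges--Lehmann estimator.

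Let $0\le p<1$, with the convention $|z|^0=\mathbf 1\{z\ne0\}$. We call $\yv$ a \emph{$(p,\eps)$-attack} on $\xv$ if
\[
\sum_{n=1}^N|y_n-x_n|^p\le N\eps .
\]
For $p=0$ this means that at most $N\eps$ points are replaced. As in \cite{LB}, the attacker maximizes the change in the output:
\[
\Delta T_N(\xv,p,\eps)=\sup\{|T_N(\yv)-T_N(\xv)|:\ \yv\text{ is a $(p,\eps)$-attack on }\xv\}.
\]
The sets $\{\Delta T_N>a\}$ are projections of Borel sets, so this function is universally measurable. The defender minimizes
\[
R(T_N,p,\eps)=\sup_{\theta\in\Theta}\Big(\E_\theta\big[\Delta T_N(\Xv,p,\eps)^2\big]\Big)^{1/2}
\]
over consistent sequences. Since $\Theta$ is bounded, consistency implies
\begin{equation}\label{eq:cons}
\E_LT_N-\E_0T_N\to L .
\end{equation}
The lower bounds in Sections~\ref{sec:fixed} and~\ref{sec:pop} use consistency only through \eqref{eq:cons}.

\section{Background}\label{sec:back}

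\subsection{Level Sets}

We use the one-dimensional coarea formula \cite[Ch.~3]{AFP}. For almost every $t>0$, the set $\{f>t\}$ agrees up to a null set with a finite, possibly empty, union
\[
E_t=[a_1,b_1]\cup\dots\cup[a_{\nu(t)},b_{\nu(t)}],\qquad a_1<b_1<a_2<\dots<b_{\nu(t)} .
\]
We call such $t$ \emph{regular}. The sets $E_t$ decrease with $t$, their endpoints are measurable in $t$, and
\begin{equation}\label{eq:coarea}
\int_0^\infty\nu(t)\,dt=\frac{V(f)}2,\qquad\int_0^\infty|E_t|\,dt=1 .
\end{equation}
We say that $f$ has \emph{at most $k$ modes} if $\nu(t)\le k$ for almost every $t$, and that it is \emph{unimodal} if this holds with $k=1$.

\subsection{Matching with a Concave Cost}

A \emph{concave cost} is a function $c:\R\to[0,\infty)$ such that $c(0)=0$ and both $c(z)$ and $c(-z)$ are concave and nondecreasing in $z\ge0$. Such a cost is subadditive: $c(z+z')\le c(z)+c(z')$. This follows from concavity if $z$ and $z'$ have the same sign, and from monotonicity otherwise. For a set $E$ with components $[a_i,b_i]$, define
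\[
m_c(E)=\min_\sigma\sum_ic(b_{\sigma(i)}-a_i),\qquad J(c)=\int_0^\infty m_c(E_t)\,dt ,
\]
where $\sigma$ ranges over permutations. The identity permutation gives $m_c(E_t)\le c(1)(\nu(t)+|E_t|)$, so $J(c)$ is finite. Our two main constants are
\[
J_p=J\big(|z|^p\big),\qquad J_p^+=J\big(|z|^p\,\mathbf 1\{z>0\}\big).
\]
They satisfy $0<J_p^+\le J_p$, with equality for unimodal $f$. By \eqref{eq:coarea} and dominated convergence, $J_p\to J_0=V(f)/2$ as $p\downarrow0$, and $J_p\to1$ as $p\uparrow1$.

\section{The Fixed Sample Case}\label{sec:fixed}

In our notation, the definition in \cite{LB} reads $\mathrm{AIF}(T_N,\xv,p)=\lim_{\eta\downarrow0}\Delta T_N(\xv,p,\eta^p)/\eta$.

\begin{prop}
If $0<p<1$ and $T_N$ is differentiable at $\xv$, then
\[
\mathrm{AIF}(T_N,\xv,p)=N^{1/p}\max_n|\partial_nT_N(\xv)| .
\]
If also $T_N(\xv+t\mathbf 1)=T_N(\xv)+t$ for all small $t$, this is at least $N^{1/p-1}$.
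\end{prop}
\begin{proof}
Put $h=N^{1/p}\eta$. The allowed perturbations lie in the $\ell_1$ ball of radius $h$ and include its vertices. Hence $\Delta T_N=h\max_n|\partial_nT_N(\xv)|+o(h)$. Under the second assumption the partial derivatives sum to one.
\end{proof}

The next bound holds at positive budgets and for arbitrary estimators.

\begin{thm}\label{thm:small}
Let $0<p<1$, and let $f$ be absolutely continuous with Fisher information $I=\int_{\{f>0\}}f'^2/f<\infty$. For every $N$, every $\eps>0$ and every estimator,
\[
R(T_N,p,\eps)\ge\frac{\E_LT_N-\E_0T_N}{L}\cdot\frac{h}{N(1+h\sqrt I)},\qquad h=(N\eps)^{1/p}.
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

Suppose also that $\E|X|<\infty$. The sample mean, centered by $\E X$ and projected onto $\Theta$, is consistent and has $R\le h/N$. It is therefore asymptotically optimal when $N\eps\to0$, and optimal in order when $N\eps$ is bounded. Note that $h/N=\eps\,(N\eps)^{1/p-1}$. We show next that a much smaller deviation is possible once $N\eps\to\infty$.

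\section{Population Case}\label{sec:pop}

In this section $(\eps_N)$ is any sequence such that
\begin{equation}\label{eq:regime}
\eps_N\to0,\qquad N\eps_N\to\infty .
\end{equation}

\subsection{Minimizing $R(T_N,p,\eps)$}

\begin{thm}\label{thm:main}
Let $0\le p<1$, let $f$ have bounded variation, and assume \eqref{eq:regime}.
\begin{itemize}
\item[(a)] Every consistent sequence of estimators satisfies
\[
\liminf_{N\to\infty}\frac{R(T_N,p,\eps_N)}{\eps_N}\ge\frac1{J_p}.
\]
If the sequence is monotone, the same holds with $J_p^+$ in place of $J_p$.
\item[(b)] For every $\gamma>0$ there is a consistent $M$-estimator with a smooth bounded score, not depending on $(\eps_N)$, such that
\[
\limsup_{N\to\infty}\frac{R(T_N,p,\eps_N)}{\eps_N}\le\frac1{J_p}+\gamma .
\]
There is also a monotone one for which this holds with $J_p^+$ in place of $J_p$.
\end{itemize}
\end{thm}
\begin{proof}
Part (a) is proved in Appendix~\ref{app:lower}. Part (b) is proved in Appendix~\ref{app:upper}, which also specifies the root of the estimating equation that is used.
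\end{proof}

The attack behind (a) can be read from the graph of $f$. When $\theta$ increases, each horizontal slice under the graph loses mass at its left endpoints and gains mass at its right endpoints. The attacker imitates this change by carrying the few points at left endpoints to right endpoints, at a price of $J_p$ per unit of shift. Against a monotone estimator the leftward moves can be omitted, which lowers the price to $J_p^+$. Part (b) rests on the existence of one function that certifies the optimal matchings of all slices at once.

\subsection{The Cost of Monotonicity}

For unimodal $f$, monotone estimators lose nothing. The next theorem gives their exact worst-case loss in general.

\begin{thm}\label{thm:mono}
Let $0<p<1$ and $k\ge2$. The maximum of $J_p/J_p^+$ over densities of bounded variation with at most $k$ modes is the unique solution $G=G_p(k)>1$ of
\begin{equation}\label{eq:G}
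k\Big(\frac Gk\Big)^{1/p}+(k-1)\Big(\frac{G-1}{k-1}\Big)^{1/p}=1 .
\end{equation}
It is attained by a uniform density on $k$ equal and equally spaced intervals.
\end{thm}
\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

Equation \eqref{eq:G} gives $G_p(k)\sim2^{-p}k^{1-p}$ as $k\to\infty$. For $p=1/2$ it is quadratic, and
\[
G_{1/2}(k)=\frac{k+(k-1)\sqrt{2k}}{2k-1}.
\]

\subsection{Tradeoff with Robustness against Outliers}

Let $0<p<1$ and $A,\xi\in(0,\infty)$. We say that a consistent sequence \emph{attains} $(A,\xi)$ if, for every $\lambda>0$,
\[
\limsup_{N\to\infty}\frac{R(T_N,p,\lambda\eps_N)}{\lambda\eps_N}\le A
\qquad\text{and}\qquad
\limsup_{N\to\infty}\frac{R(T_N,0,\lambda\eps_N)}{\lambda\eps_N}\le\xi .
\]
Here $\xi$ bounds the effect of replacing points. For an $M$-estimator with an odd score, it plays the role of twice the gross-error sensitivity.

\begin{thm}\label{thm:trade}
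Let $0<p<1$, let $f$ have bounded variation, and assume \eqref{eq:regime}. Put $c(z)=\min\{A|z|^p,\xi\}$. If $J(c)<1$, no consistent sequence attains $(A,\xi)$. If $J(c)>1$, an $M$-estimator with a smooth bounded score attains it.
\end{thm}
\begin{proof}
See Appendix~\ref{app:trade}.
\end{proof}

For unimodal $f$, the tradeoff curve is thus
\begin{equation}\label{eq:curve}
\int_0^\infty\min\{A|E_t|^p,\xi\}\,dt=1 .
\end{equation}

\section{Extension: An Explicit Estimator and Non-Vanishing Budgets}\label{sec:ext}

The scores in Theorem~\ref{thm:main} depend on $f$. For symmetric unimodal noise, one estimator serves all densities with a finite $p$th moment. Define
\[
T_N^{(p)}(\xv)=\arg\min_{t\in\Theta}\sum_{n=1}^N|x_n-t|^{1+p},\qquad\psi_p(u)=\operatorname{sign}(u)|u|^p .
\]

\begin{thm}\label{thm:power}
Let $0<p<1$. Let $f$ be bounded, even and nonincreasing on $(0,\infty)$, with $\E|X|^p<\infty$. Then $T_N^{(p)}$ is consistent, and the following hold.
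\begin{itemize}
\item[(a)] Under \eqref{eq:regime},
\[
\lim_{N\to\infty}\frac{R(T_N^{(p)},p,\eps_N)}{\eps_N}=\frac1{J_p}=\frac{2^{1-p}}{p\,\E|X|^{p-1}} .
\]
\item[(b)] Fix $\eps>0$, and let $b>0$ solve $\E\psi_p(X+b)=2^{1-p}\eps$. If $L\ge2b$, then $R(T_N^{(p)},p,\eps)\to b$, and every consistent sequence has $\liminf_NR(T_N,p,\eps)\ge b$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:power}.
\end{proof}

As $p$ runs from $0$ to $1$, the optimal loss runs from that of the median to that of the mean.

\section{Numerical Examples}\label{sec:ex}

\begin{exmpl}
The standard Gaussian density has $J_p=2^{3p/2}\Gamma(1+p/2)/\sqrt{2\pi}$. The exponential density considered in \cite{LB} has $|E_t|=\log(1/t)$ for $0<t<1$. Hence $J_p=\Gamma(1+p)$, and \eqref{eq:curve} becomes $\E\min\{AX^p,\xi\}=1$. Some values of $1/J_p$ follow.
\begin{center}\upshape
\begin{tabular}{l|ccccc}
$p$ & $0$ & $1/4$ & $1/2$ & $3/4$ & $\uparrow1$\\\hline
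Gaussian & $2.507$ & $2.052$ & $1.644$ & $1.293$ & $1$\\
Exponential & $1$ & $1.103$ & $1.128$ & $1.088$ & $1$
\end{tabular}
\end{center}
\end{exmpl}

\begin{exmpl}
Let $p=1/2$, and let $f$ be uniform on $[0,4]\cup[5,9]$. The two matchings cost $\sqrt4+\sqrt4$ and $\sqrt9+\sqrt1$. The second costs only $3$ when leftward moves are free. Hence $J_p=1/2$ and $J_p^+=3/8$. Under \eqref{eq:regime}, the least deviation is asymptotically $2\sqrt\eta$, while monotone estimators cannot go below $\frac83\sqrt\eta$. The ratio is $G_{1/2}(2)=4/3$. Nearly optimal scores are obtained by smoothing a function with values $0,2,1,3$ at the points $0,4,5,9$, which decreases across the gap.
\end{exmpl}

\section{Conclusion}\label{sec:con}

For $0<p<1$, the best robustness of a location estimator depends on the total budget $N\eps$. When it tends to zero and the noise has finite mean and Fisher information, the mean is optimal, as it is for the AIF with $p\ge1$. When it tends to infinity and $\eps\to0$, the optimum is set by the level sets of the density, and monotone estimators can miss it by an arbitrarily large factor. When $N\eps$ has a finite positive limit we have found only the order of the optimum, under the assumptions of Section~\ref{sec:fixed}. The constant in that window, scale parameters and vector parameters are not treated here.

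\appendices

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Write $R=R(T_N,p,\eps)$ and $f_\theta=f(\cdot-\theta)$. Fix $\theta$. Let $g_n(u)$ and $s_n(u)$ be the expectations under $\theta$ of $T_N$ and $\Delta T_N$ when the $n$th sample is set to $u$. Jensen's inequality gives $\int s_n^2f_\theta\le R^2$. Moving one sample by at most $h$ is a $(p,\eps)$-attack, so
\[
|g_n(u+v)-g_n(u)|\le s_n(u),\qquad0\le v\le h .
\]
The function $\bar g_n(u)=h^{-1}\int_0^hg_n(u+v)\,dv$ is bounded and Lipschitz. It satisfies $|\bar g_n-g_n|\le s_n$, and $|\bar g_n'|\le s_n/h$ almost everywhere. Integration by parts and the Cauchy--Schwarz inequality give
\[
-\int g_nf_\theta'=\int\bar g_n'f_\theta+\int(\bar g_n-g_n)f_\theta'\le\frac Rh+R\sqrt I .
\]
Here we used that $f'=0$ almost everywhere on $\{f=0\}$. Since $f'\in L^1$, the map $\theta\mapsto f_\theta$ is continuously differentiable in $L^1$. Therefore
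\[
\frac d{d\theta}\E_\theta T_N=-\sum_{n=1}^N\int g_nf_\theta'\le NR\Big(\frac1h+\sqrt I\Big).
\]
Integrating over $[0,L]$ proves the theorem.

\section{Proof of Theorem~\ref{thm:main}(a)}\label{app:lower}

We first couple all parameter values so that a sample point moves rarely and by a bounded amount. A \emph{window} is an interval $(\theta,\theta+\delta]$ with $0<\delta\le1$ and both endpoints in $\Theta$.

\begin{lem}\label{lem:flow}
Let $c$ be a concave cost and let $\gamma>0$. There are constants $H\ge1$ and $\rho$, and a process $(Y(\theta))_{\theta\in\Theta}$ with right-continuous piecewise constant paths, such that $Y(\theta)$ has density $f(\cdot-\theta)$ and the following hold for every window.
\begin{itemize}
\item[(i)] The probability that $Y$ jumps in the window is at most $\rho\delta$.
\item[(ii)] The law of $D=Y(\theta+\delta)-Y(\theta)$ depends only on $\delta$, and $|D|\le H$.
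\item[(iii)] $\E c(D)\le(J(c)+\gamma)\delta$.
\end{itemize}
\end{lem}
\begin{proof}
By \eqref{eq:coarea} there is a regular $\tau>0$ with $c(1)\int_0^\tau(\nu(t)+|E_t|)\,dt\le\gamma$. For each regular $t$ we divide $E_t$, up to finitely many points, into pieces $(a_i,b_i]$ and choose a permutation $\sigma$.
\begin{itemize}
\item If $t\ge\tau$, the pieces are the components of $E_t$, and $\sigma$ is the lexicographically first permutation attaining $m_c(E_t)$.
\item If $t<\tau$, a component of length $\ell$ is cut into $\lceil\ell\rceil$ equal pieces, and $\sigma$ is the identity.
\end{itemize}
In both cases there are at most $\nu(t)+|E_t|$ pieces.

Draw $(Z(0),U)$ uniformly from $\{(x,t):x\in E_t\}$, which has area one. Then $Z(0)$ has density $f$. Given $U=t$, let $Z(\theta)$ move left at unit speed, and let it reappear at $b_{\sigma(i)}$ whenever it reaches $a_i$. Identifying each $a_i$ with $b_{\sigma(i)}$ turns the pieces into finitely many circles, on which this motion is a rotation. Thus $(Z(\theta),U)$ is stationary.

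Put $Y(\theta)=Z(\theta)+\theta$. This process has the required marginals and stationary increments. It is constant except for jumps of size $b_{\sigma(i)}-a_i$. The point $Z$ stays either in $E_\tau$ or in one piece of length at most one, so (ii) holds with $H=2+\operatorname{diam}E_\tau$.

A uniform point on a circle of length $\ell$ passes a given mark $\delta/\ell$ times on average during a window. That circle has weight $\ell\,dt$. Hence, for any measurable $g\ge0$,
\[
\E\sum_{\text{jumps in the window}}g(\text{jump size})=\delta\int_0^\infty\sum_ig(b_{\sigma(i)}-a_i)\,dt .
\]
Taking $g=1$ gives (i) with $\rho=1+V(f)/2$. Taking $g=c$ and using subadditivity gives (iii).
\end{proof}

Let $\Yv(\theta)$ consist of $N$ independent copies of this process. Then $\Yv(\theta)$ is an i.i.d.\ sample under $\theta$. Its change over a window may occasionally exceed the attacker's budget. If $N\eps_N$ grows slowly, that event is too likely for the trivial bound $L$ on the change in $T_N$ to be useful. The next lemma bounds its contribution by a small multiple of $R$ itself.

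\begin{lem}\label{lem:chain}
Let $0\le p<1$, $N\eps_N\to\infty$ and $\delta=\delta_N=O(\eps_N)$. Put $q=\lfloor N\eps_N/H^p\rfloor$. There is a constant $Q$ such that, for all large $N$, every estimator, every window of length $\delta$ and every event $B$ satisfy
\[
\E\big[\,|T_N(\Yv(\theta+\delta))-T_N(\Yv(\theta))|\,\mathbf 1_B\big]\le Q\,R(T_N,p,\eps_N)\Big(\sqrt{\Pb(B)}+4\cdot2^{-q/2}\Big).
\]
\end{lem}
\begin{proof}
Write $R=R(T_N,p,\eps_N)$. Choose an integer $Q$ such that $\rho N\delta/Q\le q/8$ for all large $N$. We may also assume $q\ge4$. For $j\ge0$, divide the window into $2^jQ$ equal windows, said to be of generation $j$. Call a window \emph{crowded} if more than $q$ coordinates of $\Yv$ jump in it. By independence and Lemma~\ref{lem:flow}(i), a window of generation $j$ is crowded with probability at most
\[
\binom Nq\Big(\frac{\rho\delta}{2^jQ}\Big)^q\le\Big(\frac e8\Big)^q2^{-jq}\le2^{-(j+1)q}.
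\]
The expected number of crowded windows over all generations is therefore finite. Start from generation $0$ and bisect crowded windows repeatedly. Almost surely this ends in a finite partition into windows that are not crowded.

Across such a window, with left endpoint $s$, at most $q$ coordinates change, each by at most $H$. This is a $(p,\eps_N)$-attack, so $T_N$ changes by at most $\Delta T_N(\Yv(s),p,\eps_N)$. For each fixed $s$, this variable has $L^2$ norm at most $R$.

A window of generation $j\ge1$ belongs to the partition only if its parent is crowded, which has probability at most $2^{-jq}$. Sum over all windows of all generations and apply the Cauchy--Schwarz inequality to each term. The expectation in the lemma is then at most
\[
QR\sqrt{\Pb(B)}+\sum_{j\ge1}2^jQR\,2^{-jq/2}\le QR\Big(\sqrt{\Pb(B)}+4\cdot2^{-q/2}\Big).\qedhere
\]
\end{proof}

We now prove Theorem~\ref{thm:main}(a). Take $c(z)=|z|^p$ in the general case and $c(z)=|z|^p\mathbf 1\{z>0\}$ in the monotone case. Write $J=J(c)$ and $R=R(T_N,p,\eps_N)$. Fix $\gamma>0$, and take $\Yv$ from Lemma~\ref{lem:flow}. Divide $(0,L]$ into $M=\lceil L(J+2\gamma)/\eps_N\rceil$ windows of length $\delta=L/M$. Then $(J+2\gamma)\delta\le\eps_N$, and the ratio of the two sides tends to one.

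For one window, put
\[
W=\sum_{n=1}^Nc\big(Y_n(\theta+\delta)-Y_n(\theta)\big),\qquad B=\{W>N\eps_N\}.
\]
The summands are independent and lie in $[0,H^p]$, and $\E W\le N\delta(J+\gamma)$. Thus $\operatorname{Var}W\le H^p\,\E W$, and Chebyshev's inequality gives
\[
\Pb(B)\le\frac{H^p(J+\gamma)}{\gamma^2N\delta}\to0 .
\]
Outside $B$ we have
\[
T_N(\Yv(\theta+\delta))-T_N(\Yv(\theta))\le\Delta T_N(\Yv(\theta),p,\eps_N).
\]
In the general case this holds because $\Yv(\theta+\delta)$ is an attack on $\Yv(\theta)$. In the monotone case, the coordinatewise maximum of the two samples is an attack on $\Yv(\theta)$, and the value of $T_N$ there is at least $T_N(\Yv(\theta+\delta))$.

Applying Lemma~\ref{lem:chain} on $B$, we obtain $\E_{\theta+\delta}T_N-\E_\theta T_N\le(1+o(1))R$, uniformly over the windows. Summing and using \eqref{eq:cons} gives $L-o(1)\le(1+o(1))MR$. Hence
\[
R\ge(1-o(1))\,\delta=(1-o(1))\frac{\eps_N}{J+2\gamma}.
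\]
Letting $\gamma\downarrow0$ completes the proof.

\section{Proof of Theorem~\ref{thm:main}(b)}\label{app:upper}

Call $\psi$ a \emph{smooth score} if it is infinitely differentiable, $\psi$, $\psi'$ and $\psi''$ are bounded, and $\int f\psi=0$.

\begin{lem}\label{lem:score}
Let $c$ be a continuous concave cost and let $\gamma>0$. There is a smooth score $\psi$ with $\int f\psi'\ge J(c)-\gamma$ and
\begin{equation}\label{eq:lip}
\psi(y)-\psi(x)\le c(y-x)\qquad\text{for all }x,y .
\end{equation}
\end{lem}
\begin{proof}
Let $\mathcal K$ be the set of functions that satisfy \eqref{eq:lip} and vanish at $0$. For a set $E$ with components $[a_i,b_i]$, write $\phi[E]=\sum_i(\phi(b_i)-\phi(a_i))$. Every $\phi\in\mathcal K$ has $\phi[E]\le m_c(E)$. We find one $\phi$ that gives equality at every regular level, and then smooth it.

\emph{Step 1: finitely many levels can be matched separately.} Take regular levels $t_1<\dots<t_r$ with nonempty level sets. List all their endpoints, with multiplicity, as $z_1\le z_2\le\cdots$. Since the sets are nested, no point is both a left and a right endpoint. Order coinciding left endpoints by increasing level and coinciding right endpoints by decreasing level. The running count of left endpoints minus right endpoints then passes between $s-1$ and $s$ exactly at the endpoints of $E_{t_s}$.

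Consider all perfect matchings of left endpoints to right endpoints in this list, where a pair costs $c(\text{right}-\text{left})$. Among those of least cost, choose one that minimizes $\sum\sqrt{|i-j|}$ over the matched index pairs $\{i,j\}$. Suppose that it contains $\{i,k\}$ and $\{j,l\}$ with $i<j<k<l$.
\begin{itemize}
\item If $i$ and $j$ are endpoints of the same type, use $\{i,l\}$ and $\{j,k\}$ instead. All four pairs have the same orientation. The two new lengths have the same sum as the old ones and are at least as far apart. By concavity the cost does not increase.
\item Otherwise use $\{i,j\}$ and $\{k,l\}$. These have the orientations of $\{i,k\}$ and $\{j,l\}$ respectively, and are no longer. Again the cost does not increase.
\end{itemize}
In both cases $\sum\sqrt{|i-j|}$ strictly decreases, which is a contradiction.

It follows that the indices lying between two matched indices are matched among themselves. The running count just after the first member of a pair therefore equals the count just before the second. So both members belong to the same level, and the least total cost is $\sum_sm_c(E_{t_s})$.

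\emph{Step 2: a common dual function.} By linear programming duality for the assignment problem, there are numbers $u_i$ for left endpoints and $v_j$ for right endpoints such that
\[
v_j-u_i\le c(z_j-z_i),\qquad\sum_jv_j-\sum_iu_i=\sum_sm_c(E_{t_s}).
\]
Put $\phi(x)=\min_i\{u_i+c(x-z_i)\}$. By subadditivity, $\phi$ satisfies \eqref{eq:lip}. Also $\phi(z_i)\le u_i$ at left endpoints and $\phi(z_j)\ge v_j$ at right endpoints. Hence $\sum_s\phi[E_{t_s}]\ge\sum_sm_c(E_{t_s})$, which forces equality for each $s$. Subtracting $\phi(0)$ puts $\phi$ in $\mathcal K$.

By Tychonoff's theorem, $\mathcal K$ is compact under pointwise convergence. We have shown that its closed subsets $\{\phi:\phi[E_t]=m_c(E_t)\}$, for regular $t$, have the finite intersection property. Some $\phi\in\mathcal K$ therefore lies in all of them. It is continuous because $c$ is.

\emph{Step 3: smoothing.} Truncate $\phi$ at $\pm M$, and convolve the result with a smooth probability density supported on $[-1/M,1/M]$. Call the outcome $\psi_M$. Both operations preserve \eqref{eq:lip}. The function $\psi_M$ and its derivatives are bounded, and $\psi_M\to\phi$ pointwise as $M\to\infty$. Moreover,
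\[
|\psi_M[E_t]|\le\max\{c(1),c(-1)\}\,(\nu(t)+|E_t|).
\]
Fubini's theorem and dominated convergence give
\[
\int f\psi_M'=\int_0^\infty\psi_M[E_t]\,dt\to J(c).
\]
Take $\psi=\psi_M-\int f\psi_M$ with $M$ large.
\end{proof}

Next we define the estimator. Let $\psi$ be a smooth score with $\kappa=\int f\psi'>0$, and put
\[
\Psi_\xv(t)=\frac1N\sum_{n=1}^N\psi(x_n-t),\qquad\mu(t)=\E\psi(X-t).
\]
Then $\mu(0)=0$ and $\mu'(0)=-\kappa$. Fix $r>0$ such that $\mu'\le-\kappa/2$ on $[-3r,3r]$.

If $\psi$ is nondecreasing, let $\tilde T(\xv)=\sup\{t:\Psi_\xv(t)>0\}\in[-\infty,\infty]$. This is nondecreasing in each sample. Otherwise choose $\alpha\in(0,1)$ such that $F(u)=\alpha$ has a unique solution $u_\alpha$. All but countably many $\alpha$ qualify. Put $T^0(\xv)=x_{(\lceil\alpha N\rceil)}-u_\alpha$, and take the same supremum over $|t-T^0(\xv)|\le2r$, with value $T^0(\xv)$ if the set is empty. In both cases $\tilde T$ is translation equivariant. Let $T_N$ be its projection onto $\Theta$.

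\begin{lem}\label{lem:M}
The sequence $(T_N)$ is consistent. If $0\le p<1$ and $|\psi(y)-\psi(x)|\le K|y-x|^p$ for all $x,y$, then $\limsup_NR(T_N,p,\eps_N)/\eps_N\le K/\kappa$ under \eqref{eq:regime}.
\end{lem}
\begin{proof}
Projection is a contraction and $\tilde T$ is equivariant, so it is enough to study $\tilde T$ under $\theta=0$. Let $\mathcal G_N$ be the set of samples whose empirical distribution function is uniformly within $N^{-1/4}$ of $F$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} bounds the probability of a uniform deviation greater than $u$ by $2e^{-2Nu^2}$. Thus $\Pb(\Xv\notin\mathcal G_N)\le2e^{-2\sqrt N}$. Since $\Delta T_N\le L$, this event contributes $o(1/N)=o(\eps_N)$ to $R$.

For each $N$, take any $\xv\in\mathcal G_N$ and any $(p,\eps_N)$-attack $\yv$ on it. For fixed $u>0$, at most $N\eps_N/u^p=o(N)$ coordinates move by more than $u$. So the empirical laws of both $\xv$ and $\yv$ converge weakly to $F$. It follows that $T^0(\xv)$ and $T^0(\yv)$ tend to $0$. By equicontinuity, $\Psi_\xv$ and $\Psi_\yv$ converge to $\mu$ uniformly on $[-3r,3r]$, and their derivatives converge to $\mu'$ uniformly there.

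For large $N$, each of $\Psi_\xv$ and $\Psi_\yv$ is therefore strictly decreasing on $[-3r,3r]$, with a single zero that tends to $0$. These zeros are $\tilde T(\xv)$ and $\tilde T(\yv)$. The statement about $\xv$ proves consistency. By the mean value theorem,
\[
(\kappa+o(1))\,|\tilde T(\yv)-\tilde T(\xv)|=|\Psi_\xv(\tilde T(\yv))|=|\Psi_\xv(\tilde T(\yv))-\Psi_\yv(\tilde T(\yv))|\le K\eps_N .
\]
The choices of $\xv$ and $\yv$ were arbitrary, so this bound is uniform over $\mathcal G_N$ and over attacks.
\end{proof}

For $0<p<1$, apply Lemma~\ref{lem:score} with $c(z)=|z|^p$, and then Lemma~\ref{lem:M} with $K=1$. This gives the first claim of Theorem~\ref{thm:main}(b). With $c(z)=|z|^p\mathbf 1\{z>0\}$, condition \eqref{eq:lip} also makes $\psi$ nondecreasing, which gives the second claim.

For $p=0$, use the continuous costs $\min\{M|z|,1\}$ and $\min\{M|z|,1\}\mathbf 1\{z>0\}$. By monotone convergence, their values of $J$ tend to $J_0$ and $J_0^+$ as $M\to\infty$. Lemma~\ref{lem:M} again applies with $K=1$.

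\section{Proof of Theorem~\ref{thm:mono}}\label{app:mono}

The left side of \eqref{eq:G} increases to infinity on $G\ge1$ and is less than one at $G=1$. So the solution exists and is unique. Put
\[
\ell=\Big(\frac Gk\Big)^{1/p},\qquad g=\Big(\frac{G-1}{k-1}\Big)^{1/p},
\]
so that
\begin{equation}\label{eq:lg}
k\ell+(k-1)g=1,\qquad k\ell^p=1+(k-1)g^p=G .
\end{equation}
Write $m$ and $m^+$ for the matching costs that define $J_p$ and $J_p^+$.

\emph{Upper bound.} Let $E$ have at most $k$ components. Suppose first that it has diameter one. We may match the two endpoints of each component. We may instead match the two extreme endpoints and the two endpoints of each gap. By concavity these choices give
\[
m(E)\le k^{1-p}|E|^p,\qquad m(E)\le1+(k-1)^{1-p}(1-|E|)^p .
\]
By \eqref{eq:lg}, either $|E|\le k\ell$ or $1-|E|\le(k-1)g$. In both cases $m(E)\le G$. By scaling, $m(E)\le G(\operatorname{diam}E)^p$ for any diameter.

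Now take a permutation $\sigma$ attaining $m^+(E)$. An interior point of $E$ has more left endpoints than right endpoints to its left. Hence the intervals $[a_i,b_{\sigma(i)}]$ with $a_i<b_{\sigma(i)}$ cover $E$. Let $I_1,\dots,I_r$ be the components of their union. Subadditivity gives $\sum_j|I_j|^p\le m^+(E)$. Each $E\cap I_j$ is a union of components of $E$, so
\[
m(E)\le\sum_jm(E\cap I_j)\le G\sum_j|I_j|^p\le G\,m^+(E).
\]
Integrating over the level sets gives $J_p\le GJ_p^+$.

\emph{Equality.} Let $E$ consist of $k$ intervals $[a_i,b_i]$ of length $\ell$, separated by gaps of length $g$. The second matching above shows that $m^+(E)\le1$. Put $d=\ell^p-g^p$. By \eqref{eq:lg}, $(k-1)d=1-\ell^p\ge0$. We claim that
\begin{equation}\label{eq:cert}
\ell^p+(j-i)d\le|b_j-a_i|^p\qquad\text{for all }i,j .
\end{equation}
If $j<i$, the left side is at most $g^p$, while $|b_j-a_i|\ge g$. If $s=j-i\ge0$, the right side is $(\ell+s(\ell+g))^p$. This is concave in $s$ and agrees with the affine left side at $s=0$ and $s=k-1$. So \eqref{eq:cert} holds.

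Summing \eqref{eq:cert} along any permutation gives $m(E)\ge k\ell^p=G$. For the uniform density on $E$, we conclude that $J_p/J_p^+=m(E)/m^+(E)\ge G$.

\section{Proof of Theorem~\ref{thm:trade}}\label{app:trade}

Suppose that $J(c)>1$. Lemma~\ref{lem:score} gives a smooth score with $\kappa\ge1$ and $|\psi(y)-\psi(x)|\le\min\{A|y-x|^p,\xi\}$. Apply Lemma~\ref{lem:M} to the budgets $\lambda\eps_N$, once with exponent $p$ and $K=A$, and once with exponent $0$ and $K=\xi$. The resulting estimator attains $(A,\xi)$.

Conversely, suppose that $(T_N)$ attains $(A,\xi)$. Fix $\gamma>0$, and take $\Yv$ from Lemma~\ref{lem:flow} for the cost $c$. Divide $(0,L]$ into $\lceil L/\eps_N\rceil$ equal windows. Their length satisfies $\delta\sim\eps_N$. Call an increment $D$ \emph{short} if $A|D|^p\le\xi$, and \emph{long} otherwise. Put
\[
u_N=\delta^{-1}\,\E\big[|D|^p\mathbf 1\{D\text{ is short}\}\big],\qquad v_N=\delta^{-1}\,\Pb(D\text{ is long}).
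\]
These numbers do not depend on the window, and $Au_N+\xi v_N\le J(c)+\gamma$. Pass to a subsequence along which $u_N\to u$ and $v_N\to v$.

By Chebyshev's inequality, as in Appendix~\ref{app:lower}, the following event has probability tending to one: the short increments of $\Yv$ over the window satisfy $\sum|D_n|^p\le N(u+\gamma)\eps_N$, and there are at most $N(v+\gamma)\eps_N$ long increments. On this event, add only the short increments to $\Yv(\theta)$. The resulting sample is a $(p,(u+\gamma)\eps_N)$-attack on $\Yv(\theta)$. It is also a $(0,(v+\gamma)\eps_N)$-attack on $\Yv(\theta+\delta)$. On the complementary event, apply Lemma~\ref{lem:chain} with budget $(u+\gamma)\eps_N$. Together these give
\[
\E_{\theta+\delta}T_N-\E_\theta T_N\le(1+o(1))\,R\big(T_N,p,(u+\gamma)\eps_N\big)+R\big(T_N,0,(v+\gamma)\eps_N\big),
\]
uniformly over the windows. Summing and using \eqref{eq:cons}, we get
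\[
1\le A(u+\gamma)+\xi(v+\gamma)\le J(c)+\gamma(1+A+\xi).
\]
Since $\gamma$ is arbitrary, $J(c)\ge1$.

\section{Proof of Theorem~\ref{thm:power}}\label{app:power}

Put $K=2^{1-p}$. Then $|\psi_p(y)-\psi_p(x)|\le K|y-x|^p$. For equal signs this follows from subadditivity. For opposite signs it follows from $|x|^p+|y|^p\le2^{1-p}(|x|+|y|)^p$. Define $\Psi_\xv$ with the score $\psi_p$. Every $(p,\eps)$-attack $\yv$ on $\xv$ satisfies
\begin{equation}\label{eq:Psi}
\sup_t|\Psi_\yv(t)-\Psi_\xv(t)|\le K\eps .
\end{equation}
The function $\Psi_\xv$ is continuous and strictly decreasing. Its zero $\tilde T(\xv)$ is translation equivariant, and $T=T_N^{(p)}$ is the projection of $\tilde T$ onto $\Theta$.

The function $\beta(s)=\E\psi_p(X+s)$ is continuous, odd, strictly increasing and unbounded. By the law of large numbers, $\Psi_\Xv(\theta+s)\to-\beta(s)$ in probability for each $s$. Hence $\tilde T(\Xv)-\theta\to0$ in probability, and the law of this difference does not depend on $\theta$. So $T$ is consistent, uniformly in $\theta$.

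\emph{Part (a).} The level sets are symmetric intervals, so $|E_t|^p=2^{p-1}\int_{E_t}\psi_p'$. Integrating over $t$ gives $J_p=2^{p-1}p\,\E|X|^{p-1}$. By Theorem~\ref{thm:main}(a), only the upper bound remains.

Fix $M>0$, and put $w(u)=\min\{M,p|u|^{p-1}\}$ and $\kappa_M(s)=\E w(X-s)$. The function $w$ is bounded and Lipschitz, and $\kappa_M$ is continuous and positive. As in Lemma~\ref{lem:M}, we may restrict to samples with $\xv-\theta\mathbf 1\in\mathcal G_N$. For these samples,
\[
-\Psi_\xv'(t)\ge\frac1N\sum_nw(x_n-t)=\kappa_M(t-\theta)+o(1)
\]
for almost every $t\in\Theta$, where the $o(1)$ is uniform in $\xv$, $t$ and $\theta$.

Let $\yv$ be an attack with $T(\yv)>T(\xv)$. Then $\Psi_\xv(T(\xv))\le0\le\Psi_\yv(T(\yv))$, so \eqref{eq:Psi} gives $\Psi_\xv(T(\xv))-\Psi_\xv(T(\yv))\le K\eps_N$. The case $T(\yv)<T(\xv)$ is symmetric. Since $\kappa_M$ is bounded away from zero on $[-L,L]$, we first obtain $\Delta T(\xv,p,\eps_N)=O(\eps_N)$ uniformly. By the continuity of $\kappa_M$, this improves to
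\[
\frac{\Delta T(\xv,p,\eps_N)}{\eps_N}\le\frac K{\kappa_M(T(\xv)-\theta)}+o(1).
\]
Uniform consistency and bounded convergence give $\limsup_NR(T,p,\eps_N)/\eps_N\le K/\kappa_M(0)$. As $M\to\infty$, the right side tends to $1/J_p$.

\emph{Part (b), upper bound.} Let $s>b$, so that $\beta(s)>K\eps$. With probability tending to one, uniformly in $\theta$, we have $\Psi_\Xv(\theta+s)<-K\eps$ and $\Psi_\Xv(\theta-s)>K\eps$. By \eqref{eq:Psi}, every attack then leaves $T$ within $s$ of $\theta$. Since $T$ is uniformly consistent and $\Delta T\le L$, we get $\limsup_NR(T,p,\eps)\le s$. Now let $s\downarrow b$.

\emph{Part (b), lower bound.} Let $0<s<b$. Draw $U$ with density $f(u+s)$. If $U<0$, set $U'=-U$ with probability $1-f(U-s)/f(U+s)$. This number lies in $[0,1]$ by symmetry and unimodality. In all other cases set $U'=U$. Then $U'$ has density $f(u-s)$, and
\[
\E|U'-U|^p=\int_0^\infty(2u)^p\big(f(u-s)-f(u+s)\big)\,du=2^p\beta(s)<2\eps .
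\]
Let $(X_n,Y_n)$ be independent copies of $(U+s,U'+s)$. Then $\Xv$ is a sample under $\theta=0$, and $\Yv$ is a sample under $\theta=2s\in\Theta$.

Form a third sample from the first $\lfloor N/2\rfloor$ entries of $\Yv$ and the remaining entries of $\Xv$. By the law of large numbers, with probability tending to one it is a $(p,\eps)$-attack on both $\Xv$ and $\Yv$. On that event, any estimator satisfies
\[
\Delta T_N(\Xv,p,\eps)+\Delta T_N(\Yv,p,\eps)\ge|T_N(\Yv)-T_N(\Xv)| .
\]
For a consistent sequence, the right side tends to $2s$ in probability. Taking expectations gives $\liminf_NR(T_N,p,\eps)\ge s$. Letting $s\uparrow b$ finishes the proof.

\begin{thebibliography}{99}

\bibitem{Huber}
P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, pp.~73--101, 1964.

\bibitem{Hampel}
F.~R. Hampel, E.~M. Ronchetti, P.~J. Rousseeuw, and W.~A. Stahel, \emph{Robust Statistics: The Approach Based on Influence Functions}. Wiley, 1986.

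\bibitem{LB}
L.~Lai and E.~Bayraktar, ``On the adversarial robustness of robust estimators,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020. arXiv:1806.03801.

\bibitem{BL}
E.~Bayraktar and L.~Lai, ``On the adversarial robustness of multivariate robust estimation,'' arXiv:1903.11220, 2019.

\bibitem{CD}
P.~Chao and E.~Dobriban, ``Minimax statistical estimation under Wasserstein contamination,'' arXiv:2308.01853.

\bibitem{GJS}
N.~Garc\'ia Trillos, A.~Q. Jaffe, and B.~Sen, ``Wasserstein--Cram\'er--Rao theory of unbiased estimation,'' preprint, 2025.

\bibitem{JYGS}
A.~Q. Jaffe, C.~Yang, N.~Garc\'ia Trillos, and B.~Sen, ``Optimal tradeoffs between variance and sensitivity, via Hellinger--Kantorovich geometry,'' arXiv:2610.35858, 2026.

\bibitem{BLPZ}
J.~Blanchet, J.~Li, M.~Pelger, and G.~Zanotti, ``Automatic outlier rectification via optimal transport,'' arXiv:2403.14067, 2024.

\bibitem{IKMS}
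V.~Iverson, G.~Kamath, A.~Mouzakis, and A.~Smith, ``Robust statistical estimators with bounded empirical sensitivity,'' arXiv:2605.21860, 2026.

\bibitem{Wilson}
D.~B. Wilson, ``Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP),'' in \emph{Monte Carlo Methods}, Fields Institute Communications, vol.~26. American Mathematical Society, 2000.

\bibitem{Aggarwal}
A.~Aggarwal, A.~Bar-Noy, S.~Khuller, D.~Kravets, and B.~Schieber, ``Efficient minimum cost matching and transportation using the quadrangle inequality,'' \emph{J. Algorithms}, vol.~19, pp.~116--143, 1995.

\bibitem{McCann}
R.~J. McCann, ``Exact solutions to the transportation problem on the line,'' \emph{Proc. R. Soc. Lond. A}, vol.~455, pp.~1341--1380, 1999.

\bibitem{DSS}
J.~Delon, J.~Salomon, and A.~Sobolevski, ``Local matching indicators for transport problems with concave costs,'' \emph{SIAM J. Discrete Math.}, vol.~26, 2012. arXiv:1102.1795.

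\bibitem{Forsythe}
A.~B. Forsythe, ``Robust estimation of straight line regression coefficients by minimizing $p$th power deviations,'' \emph{Technometrics}, vol.~14, pp.~159--166, 1972.

\bibitem{DL}
D.~L. Donoho and R.~C. Liu, ``The `automatic' robustness of minimum distance functionals,'' \emph{Ann. Statist.}, vol.~16, pp.~552--586, 1988.

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{Massart}
P.~Massart, ``The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality,'' \emph{Ann. Probab.}, vol.~18, pp.~1269--1283, 1990.

\end{thebibliography}
\end{document}
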